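\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{How Many Moments Does Robust Mixture Regression Need?\\ Sharp Rates via Integrated Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

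\begin{document}
\maketitle

\begin{abstract}
In a single linear regression, a bounded or logarithmic score gives root-$n$ estimates under an error moment of any positive order. We show that this fails in mixtures of regressions with unspecified component error laws, and we determine the rate that replaces it. Let $r$ be the least degree of a polynomial that equals one at the slope of a given component and vanishes at the other slopes. If the errors have $p$ moments, the intercept of that component, defined through a score of growth $|u|^a$, has minimax rate $n^{-1/2}+n^{-(p-a)/(p+2r)}$. Mixing weights and component quantiles correspond to $a=0$, and Catoni's score adds one logarithm to the second term. Mixing therefore raises the number of moments required for root-$n$ estimation from $2a$ to exactly $2a+2r$. We also find the sharp rate when each component has its own moment exponent, and show that the heaviest component decides whether root-$n$ estimation is possible for the others. The bounds match up to constants in both the sample size and the confidence level. The estimator replaces posterior responsibilities by an exact identity for integrated scores. For a common exponent it adapts to $p$, $r$, the slopes and the design distribution.
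\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62J05, 62G35; secondary 62H30, 62C20.

\section{Introduction}\label{sec:intro}

A finite mixture of regressions describes a population whose subgroups follow different linear laws. The usual output of a fit is a weight, an intercept and a slope for each subgroup. Gaussian likelihood estimates of these quantities are unreliable under heavy tails, and many robust alternatives have been proposed. Some use Student or Laplace errors \citep{yao2014,song2014}, and others use Huber, Tukey or quantile scores \citep{bai2012,wu2016}. \citet{zhang2026} build an EM algorithm from the logarithmic score of \citet{catoni2012} and its integral,
\[
\psi_\beta(u)=\sign(u)\log(1+|u|+|u|^\beta/\beta),\qquad A_\beta(z)=\int_0^z\psi_\beta(u)\,du,\qquad 1<\beta\le2 .
\]
They attribute robustness to the slow growth of the score and intend the method for errors that may have infinite variance. Their statistical rate, however, assumes that the light-tailed working density is the true one. This leaves open how well the components can be estimated, by any method, when the errors really are unknown and heavy-tailed.

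Two bodies of work bear on this question. The first concerns a single population. There a mean has optimal rate $n^{-1/2}+n^{-(p-1)/p}$ under $p>1$ moments \citep{catoni2012,bubeck2013,devroye2016}, and a median needs no moments. \citet{xu2023} apply log-truncation to a two-component mixture, but their bounds concern the excess risk of a working model.

The second concerns mixtures with unspecified errors. Identifiability is established by \citet{hunter2012}, \citet{kitamura2018} and \citet{ma2021}. The last paper also proves root-$n$ normality when the errors share one compactly supported shape up to scale. \citet{bordes2013} obtain root-$n$ moment estimators for two components, one of which is known. \citet{kitamura2018} give a polynomial upper bound in a model with nonparametric regression functions, and \citet{oh2026} prove consistency for Gaussian scale-mixture errors. To our knowledge, the minimax rates for weights and intercepts under moment conditions have not been determined.

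We determine them. Let $r$ be the least degree of a polynomial that equals one at the slope of the target component and vanishes at the other slopes. Suppose that the errors have $p$ moments and that the score defining the target grows like $|u|^a\log^s|u|$. The optimal error at confidence $1-\delta$ is of order
\begin{equation}\label{eq:headline}
\sqrt\tau+\tau^{\frac{p-a}{p+2r}}\log^s(1/\tau),\qquad \tau=\frac{\log(1/\delta)}{n}.
\end{equation}
Setting $r=0$ gives the single-population rates. A mixture of $m\ge2$ components has $r\ge1$, and with one covariate it has $r=m-1$. For three lines with finite-variance errors, weights and medians have rate $n^{-1/3}$ and mean intercepts have rate $n^{-1/6}$. This is so even if the slopes are known.

\paragraph{Interpretation.}
A robust score limits the effect of the size of an outlier. In a mixture one must also decide which component the outlier belongs to. The moment condition permits mass $L^{-p}$ at distance $L$. At that distance the regression hyperplanes are hard to tell apart, and the mass can be redistributed among the components so that the response density changes only by a relative amount $L^{-r}$. The change is undetectable when $nL^{-p-2r}$ is small, yet it moves the target by $L^{a-p}$.

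The paper makes three contributions.
\begin{enumerate}
\item \textbf{Sharp rates.} Theorem~\ref{thm:main} gives matching bounds for any fixed number of components, any configuration of distinct slopes, and component-specific moment exponents. It covers weights, means, quantiles, and Huber, Catoni and Tukey intercepts.
\item \textbf{An adaptive estimator.} A combination of integrated scores cancels the other components exactly, whatever their error laws. With a data-driven truncation it attains \eqref{eq:headline} without knowing $p$, $r$, the slopes or the design distribution; see Theorem~\ref{thm:adapt}.
\item \textbf{An obstruction at standard models.} Proposition~\ref{prop:student} shows that the slow rates already occur at mixtures with Student errors.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model and the scores, and Section~\ref{sec:alg} constructs the estimator. Section~\ref{sec:theory} states the theorems, which Section~\ref{sec:examples} applies to the standard scores. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

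\section{The mixture model and its score functionals}\label{sec:model}

\subsection{Unspecified component errors}

We observe independent copies $(X_j,Y_j)$ of
\[
Y=X^\top b_Z+\varepsilon,\qquad \Pp(Z=i)=\pi_i,\qquad \varepsilon\mid Z=i\ \sim\ f_i,\qquad i=1,\dots,m .
\]
Here $m\ge2$, the pair $(Z,\varepsilon)$ is independent of $X\in\R^d$, and the slopes $b_i$ are distinct with $\|b_i\|\le B$. The densities $f_i$ are not centered, so they contain the intercepts.

\begin{assumption}[Design]\label{ass:design}
There is $\kappa>0$ such that $\Pp(X\in A)\ge\kappa\Leb(A)$ for every Borel subset $A$ of the unit ball.
\end{assumption}

Fix $p_1,\dots,p_m>0$, $\pi_{\min}>0$ and $M\ge1$, and put $p_0=\min_ip_i$. Let $\mathcal F$ be the set of all $(\pi_i,f_i)_{i\le m}$ satisfying
\[
\pi_i\ge\pi_{\min},\qquad \|f_i\|_\infty\le M,\qquad \int|e|^{p_i}f_i(e)\,de\le M .
\]

\subsection{Scores and targets}

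Fix $I=[-T,T]$ with $T>0$. Write $\br u=2+|u|$ and
\[
\omega(u)=\br u^{a}\log^s\br u,\qquad a\in\R,\quad s\ge0 .
\]

\begin{assumption}[Score of order $\omega$]\label{ass:score}
The function $\psi:\R\to\R$ has the following properties.
\begin{itemize}
\item[(a)] It is the sum of a step function with finitely many jumps and a locally absolutely continuous function, and $|\psi'|\le C\omega$ almost everywhere.
\item[(b)] There are functions $\Psi_0=\psi,\Psi_1,\dots,\Psi_{m-1}$, each an antiderivative of the preceding one, with $|\Psi_l(u)|\le C\omega(u)\br u^l$.
\item[(c)] There is $\phi\in C_c^\infty(-1,1)$ such that $|\int\psi(Lu-\theta)\phi(u)\,du|\ge c\,\omega(L)$ for all $\theta\in I$ and all large $L$.
\end{itemize}
\end{assumption}

Part (c) says that the order $\omega$ is attained. It is used only for lower bounds. We take component $1$ as the target, assume $p_1>a$ throughout, and define
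\[
\Phi(\theta)=\pi_1\int\psi(e-\theta)f_1(e)\,de .
\]
We study two estimation problems. The first is to estimate $\vartheta=\Phi(0)$ over $\mathcal F$. For $\psi\equiv1$ this is the mixing weight. The second is to estimate the \emph{$\psi$-intercept} $\vartheta=\theta_1$ over the subclass $\mathcal F_\psi$ on which $\Phi$ has a zero $\theta_1\in I$ and
\begin{equation}\label{eq:margin}
\Phi(\theta)-\Phi(\theta')\ge\lambda(\theta'-\theta)\qquad\text{for }\theta<\theta'\text{ in }I ,
\end{equation}
where $\lambda>0$ is fixed. For the median, \eqref{eq:margin} is the usual lower bound on the density. Lower bounds also require some room inside the class.

\begin{assumption}[Interior point]\label{ass:interior}
The class contains some $(\pi_i^\circ,f_i^\circ)_{i\le m}$ that has $\pi_i^\circ>\pi_{\min}$ and everywhere positive densities, and that satisfies the constraints with $M/2$ in place of $M$. In the intercept problem it also has $\theta_1=0$ and satisfies \eqref{eq:margin} with $2\lambda$.
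\end{assumption}

\subsection{The separation degree}

For $1\in S\subset\{1,\dots,m\}$, let
\[
r(S)=\min\{\deg P:\ P\in\R[z_1,\dots,z_d],\ P(b_i)=\ind\{i=1\}\text{ for all }i\in S\},
\]
and put $r=r(\{1,\dots,m\})$. Such polynomials are called separators in algebraic geometry \citep{geramita1993}. A product of affine functions shows that $r(S)\le|S|-1$. Also, $r(S)=0$ only for $S=\{1\}$.

Throughout, $0<\delta\le1/20$ and $\tau=\log(1/\delta)/n$. The positive constants $c,C,\tau_0$ may change from line to line. They may depend on the slopes, the design, the score and the constants defining the class, but not on $n$, $\delta$ or the member of the class.

\section{The integrated-score algorithm}\label{sec:alg}

We describe the estimator for two independent samples of size $n$. Splitting one sample in half changes only the constants. The first sample is used for the slopes and the tuning, and the second for estimating $\Phi$. All minimizers are chosen measurably.

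\subsection{Latent allocation without responsibilities}

Fix a smooth probability density $w$ with compact support in the open unit ball. For a multi-index $\nu$, put $w_\nu=(-\partial)^\nu w$. Fix also a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $L\ge1$ and $0\le l\le m-1$, define
\begin{equation}\label{eq:trunc}
\Psi_{l,L}(u)=\sum_{k=0}^{m-1-l}\binom{m-1-l}{k}L^{-k}\chi^{(k)}(u/L)\,\Psi_{l+k}(u),\qquad \psi_L=\Psi_{0,L}.
\end{equation}
By the Leibniz rule these are the successive derivatives of $\chi(u/L)\Psi_{m-1}(u)$. Hence $\Psi_{l,L}$ is an antiderivative of $\Psi_{l-1,L}$, and it equals $\Psi_l$ on $[-L,L]$. For a polynomial $P(z)=\sum_\nu P_\nu z^\nu$, write $\|P\|=\sum_\nu|P_\nu|$.

\begin{lemma}[Allocation identity]\label{lem:identity}
If $\deg P\le m-1$, then for all $v\in\R^d$ and $u\in\R$,
\[
\sum_\nu P_\nu\int w_\nu(x)\Psi_{|\nu|,L}(x^\top v+u)\,dx=P(v)\int w(x)\psi_L(x^\top v+u)\,dx .
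\]
\end{lemma}

In component $i$, the residual $Y-X^\top b_1$ equals $X^\top(b_i-b_1)+\varepsilon$. A polynomial with $P(b_i-b_1)=\ind\{i=1\}$ therefore keeps component $1$ and removes the others, for every value of $\varepsilon$. For example, take Catoni's score and $P(z)=1+h^\top z$. An observation with residual $|U|\le L$ then contributes
\[
w(X)\,\psi_\beta(U)-h^\top\nabla w(X)\,A_\beta(|U|).
\]
The integrated score, which \citet{zhang2026} use as a negative log-density, here corrects for the other components. Annihilating ridge functions by differential operators is classical \citep{diaconis1984}, and \citet{sedghi2016} use integration by parts in the covariate to learn mixture slopes.

\subsection{Design weights, slopes and separators}

The identity integrates over $x$ with respect to Lebesgue measure, while the design is unknown. We bridge this gap with balancing weights, in the spirit of \citet{hirshberg2021}. In each sample, let $\gamma\in[0,1/\kappa]^n$ minimize the convex function
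\begin{equation}\label{eq:balance}
D(\gamma)=\max_{|\nu|\le2m-1}\ \sup_H\Big|\frac1n\sum_{j=1}^n\gamma_jw_\nu(X_j)\ind_H(X_j)-\int_Hw_\nu\Big|,
\end{equation}
where $H$ ranges over open and closed half-spaces. Let $\|G\|_{BV(J)}$ denote the supremum norm plus the total variation of $G$ on an interval $J$.

\begin{lemma}[Design balance]\label{lem:balance}
With probability at least $1-\delta$, for all $|\nu|\le2m-1$, all $\|v\|\le2B$ and all $G$ of bounded variation,
\[
\Big|\frac1n\sum_j\gamma_jw_\nu(X_j)G(X_j^\top v)-\int w_\nu(x)G(x^\top v)\,dx\Big|\le C\sqrt\tau\,\|G\|_{BV[-2B,2B]} .
\]
\end{lemma}

The slopes are found by moment matching \citep{lindsay1989,wuyang2020}, applied to the conditional characteristic function. \citet{kitamura2018} use that function for identification. Let $\underline p\in(0,p_0]$ be known. By Markov's inequality there is $t>0$, depending only on $(B,M,\underline p)$, such that
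\[
\xi_i:=\pi_i\iint w(x)\cos\{t(x^\top b_i+e)\}f_i(e)\,dx\,de\ \ge\ \pi_{\min}/2\qquad\text{for all }i .
\]
On the first sample, compute
\[
\widehat\mu_\nu=\frac1n\sum_j\gamma_jw_\nu(X_j)\,t^{-|\nu|}\cos(tY_j-|\nu|\pi/2),
\]
and let $(\widehat\xi_i,\widehat b_i)_{i\le m}$ solve
\begin{equation}\label{eq:slopes}
\min_{\xi_i'\in[0,1],\ \|b_i'\|\le B}\ \ \max_{|\nu|\le2m-1}\Big|\widehat\mu_\nu-\sum_i\xi_i'(b_i')^\nu\Big| .
\end{equation}
For $S\ni1$ and $0\le l\le m-1$, put
\begin{equation}\label{eq:sep}
\Lambda_l(S)=\min_{\deg P\le l}\Big\{\|P\|+\tau^{-1/2}\sum_{i\in S}\big|P(\widehat b_i-\widehat b_1)-\ind\{i=1\}\big|\Big\}.
\end{equation}
Let $\widehat r(S)$ be the least $l$ with $\Lambda_l(S)\le\tau^{-1/4}$, or $m-1$ if there is none. Let $\widehat P_S$ be a minimizer at that degree.

\begin{lemma}[Slopes and separators]\label{lem:slopes}
For $\tau\le\tau_0$, with probability at least $1-2\delta$, the fitted slopes can be labelled so that $\max_i\|\widehat b_i-b_i\|\le C\sqrt\tau$. On this event, for every $S\ni1$,
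\[
\widehat r(S)=r(S),\qquad\|\widehat P_S\|\le C,\qquad\max_{i\in S}\big|\widehat P_S(b_i-\widehat b_1)-\ind\{i=1\}\big|\le C\sqrt\tau .
\]
\end{lemma}

\subsection{Truncation and the final estimates}

On the second sample, define
\begin{equation}\label{eq:stat}
\widehat\Phi_{P,L}(\theta)=\frac1n\sum_{j=1}^n\gamma_j\sum_\nu P_\nu\,w_\nu(X_j)\,\Psi_{|\nu|,L}(Y_j-X_j^\top\widehat b_1-\theta).
\end{equation}
An estimate $\widehat\Phi$ of $\Phi$ need not be monotone. We locate its zero by rearrangement \citep{cfg2010}:
\begin{equation}\label{eq:root}
\widehat\theta_1=-T+\Leb\{\theta\in I:\widehat\Phi(\theta)>0\}.
\end{equation}

\begin{algorithm}[H]
\caption{Adaptive integrated-score estimator for a common moment exponent.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Two samples, the score $\psi$, the interval $I$, and $m,B,M,\kappa,\underline p,\delta$.
\STATE \textbf{Design step:} Minimize \eqref{eq:balance} in each sample.
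\STATE \textbf{Slope step:} Solve \eqref{eq:slopes}. Run the remaining steps with each fitted slope in the role of $\widehat b_1$.
\STATE \textbf{Separator step:} Obtain $\widehat r$ and $\widehat P$ from \eqref{eq:sep} with $S=\{1,\dots,m\}$.
\STATE \textbf{Truncation step:} Let $\widehat L$ be the least power of two $L\ge2B+T+1$ for which at most $L^{2\widehat r}\log(1/\delta)$ points of the first sample have $\|X_j\|\le1$ and $|Y_j|>L$.
\STATE \textbf{Output:} With $\widehat\Phi=\widehat\Phi_{\widehat P,4\widehat L}$, return $\widehat\Phi(0)$ or the intercept \eqref{eq:root}.
\end{algorithmic}
\end{algorithm}

For a single population, an optimal trimmed mean truncates about $\log(1/\delta)$ observations \citep{lugosi2021}. The truncation step multiplies this number by $L^{2\widehat r}$, the variance inflation caused by allocating an observation of size $L$.

\section{Minimax theory}\label{sec:theory}

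For either problem of Section~\ref{sec:model}, define the minimax error at confidence $1-\delta$ by
\[
\mathcal R(n,\delta)=\inf\big\{z:\text{ some }\widehat\vartheta\text{ satisfies }\Pp(|\widehat\vartheta-\vartheta|>z)\le\delta\text{ throughout the class}\big\}.
\]
Let $\mathcal Q=\{p_i:p_i\ge p_1\}$. For $q\in\mathcal Q$, put
\[
S_q=\{i:p_i\le q\},\qquad r_q=r(S_q),\qquad L_q=\tau^{-1/(2q-p_0+2r_q)},
\]
and define
\begin{equation}\label{eq:rho}
\rho=\sqrt\tau+\max_{q\in\mathcal Q}\omega(L_q)L_q^{-q}\ \asymp\ \sqrt\tau+\max_{q\in\mathcal Q}\ \tau^{\frac{q-a}{2q-p_0+2r_q}}\log^s(1/\tau).
\end{equation}
When all the $p_i$ equal $p$, this is \eqref{eq:headline}.

\begin{theorem}[Minimax rate]\label{thm:main}
Let Assumptions~\ref{ass:design} and~\ref{ass:score} hold, with $p_1>a$. In both problems the following hold for $\tau\le\tau_0$.
\begin{itemize}
\item[(i)] $\mathcal R(n,\delta)\le C\rho$.
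\item[(ii)] If Assumption~\ref{ass:interior} holds and $\E\|X\|^{2r+\max_ip_i-p_0}<\infty$, then $\mathcal R(n,\delta)\ge c\rho$.
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. The lower bound applies to estimators that know the slopes and the design. The estimator in (i) knows neither. It uses the exponents $p_i$, together with disjoint neighborhoods of the slopes to decide which exponent belongs to which fitted component.

The exponent in \eqref{eq:rho} is at least $1/2$ exactly when $p_0\ge2(r_q+a)$. Since $\max_qr_q=r$, we obtain the moment threshold.

\begin{corollary}[Moments needed for root-$n$ estimation]\label{cor:threshold}
Under the conditions of Theorem~\ref{thm:main}(ii), $\mathcal R(n,\delta)\asymp\sqrt\tau$ if and only if
\[
\min_ip_i\ge2(r+a)\quad\text{when }s=0,\qquad\qquad\min_ip_i>2(r+a)\quad\text{when }s>0 .
\]
\end{corollary}

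The threshold involves the heaviest component only. If that component falls below it, no finite number of moments for the target component restores the root-$n$ rate.

\begin{theorem}[Adaptation]\label{thm:adapt}
Let Assumptions~\ref{ass:design} and~\ref{ass:score} hold, and let $p_1=\dots=p_m=p$ with $p\ge\underline p$ and $p>a$. Let $\widehat\vartheta$ be the output of Algorithm~\ref{alg:main} for the fitted slope nearest to $b_1$. For $\tau\le\tau_0$ and every member of the class,
\[
|\widehat\vartheta-\vartheta|\le C\big\{\sqrt\tau+\tau^{(p-a)/(p+2r)}\log^s(1/\tau)\big\}
\]
with probability at least $1-C_m\delta$, where $C_m$ depends only on $m$.
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. Neither upper bound requires moments of $X$, because observations outside the unit ball receive weight zero. The last result shows that one of the two hypotheses in the lower bound can be a fixed, familiar model.

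\begin{proposition}[Lower bound at Student errors]\label{prop:student}
Let Assumptions~\ref{ass:score} and~\ref{ass:interior} hold, and let $\E\|X\|^{2r}<\infty$. Suppose that $f_i^\circ(e)\ge c\br e^{-1-q}$ for all $i$, as is the case for Student errors with $q$ degrees of freedom. For $\tau\le\tau_0$ the class has a member with $|\pi_if_i/(\pi_i^\circ f_i^\circ)-1|\le1/2$ for all $i$ and with the following property. Under this member or under $(\pi_i^\circ,f_i^\circ)$, any estimator has error at least $c\,\tau^{(q-a)/(q+2r)}\log^s(1/\tau)$ with probability greater than $\delta$.
\end{proposition}

\section{Applications to standard scores}\label{sec:examples}

\begin{table}[H]
\centering
\caption{Minimax rates for fixed $\delta$ and a common moment exponent $p>\max(a,0)$. The rate is $n^{-1/2}$ plus the displayed term.}\label{tab:rates}
\smallskip
\begin{tabular}{lccc}
\toprule
Target & $(a,s)$ & Additional term & Root-$n$ if and only if\\
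\midrule
Mixing weight & $(0,0)$ & $n^{-p/(p+2r)}$ & $p\ge2r$\\
Mean intercept & $(1,0)$ & $n^{-(p-1)/(p+2r)}$ & $p\ge2r+2$\\
Catoni intercept & $(0,1)$ & $n^{-p/(p+2r)}\log n$ & $p>2r$\\
Quantile or Huber intercept & $(0,0)$ & $n^{-p/(p+2r)}$ & $p\ge2r$\\
Tukey intercept & $(-2,0)$ & $n^{-(p+2)/(p+2r)}$ & $p\ge2r-4$\\
\bottomrule
\end{tabular}
\end{table}

We verify Assumption~\ref{ass:score} for Table~\ref{tab:rates}. Part (a) is immediate. In the first four rows $\omega$ is nondecreasing in $|u|$, so repeated integration from zero gives (b). For (c), take a nonzero $\phi\ge0$ supported in $(0,1)$. Then $\psi(Lu-\theta)/\omega(L)$ converges to a positive function, uniformly over $u$ in the support of $\phi$ and $\theta\in I$.

Tukey's score is odd and compactly supported. Integrating from $-\infty$ gives a compactly supported $\Psi_1$, and hence $|\Psi_l(u)|\le C\br u^{l-2}$. If $\phi(u)=u$ near zero, the integral in (c) equals $L^{-2}\int u\psi(u)\,du$ for large $L$, which is positive.

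In every row, Assumption~\ref{ass:interior} holds at a suitably centered Gaussian mixture when $\pi_{\min}<1/m$, $M$ is large, and $T$ and $\lambda$ are small.

The degree $r$ is found by linear algebra. Collinear slopes have $r=m-1$, because a nonzero univariate polynomial with $m-1$ roots has at least that degree. Affinely independent slopes have $r=1$. For generic slopes the evaluation matrices have maximal rank, so
\[
r=\min\Big\{l:\binom{d+l}{d}\ge m\Big\}.
\]
Additional covariates thus reduce the moment requirement. Root-$n$ weights for six generic components need ten moments when $d=1$, four when $d=2$, and two when $d\ge5$. For two components the threshold is exactly finite variance.

\section{Conclusions}\label{sec:concl}

In mixture regression, the effect of heavy tails is governed by the growth of the score and by the separation degree of the slopes. Catoni's score improves the exponent of the least-squares intercept from $(p-1)/(p+2r)$ to $p/(p+2r)$, up to a logarithm. This gives a precise form to the view of \citet{zhang2026} that a slowly growing score is beneficial. Under fewer than two moments, however, no estimator recovers the weights or the Catoni intercepts at the root-$n$ rate uniformly.

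The lower bounds use the freedom of each component to have its own tail, so they do not apply to models with one shared error shape. The bound for weights persists under symmetric errors, since $\phi$ and the $f_i^\circ$ can then be taken even. The bounds for intercepts use asymmetry. Finally, $m$, $d$ and the slopes are fixed, and the constants are not uniform over slope configurations.

\appendix

\section{Proofs of Lemmas~\ref{lem:identity}--\ref{lem:slopes}}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
For $l\ge1$, the map $x\mapsto\Psi_{l,L}(x^\top v+u)$ is Lipschitz and has weak gradient $v\,\Psi_{l-1,L}(x^\top v+u)$. Integrating by parts $|\nu|$ times gives
\[
\int w_\nu(x)\Psi_{|\nu|,L}(x^\top v+u)\,dx=v^\nu\int w(x)\psi_L(x^\top v+u)\,dx .
\]
Multiply by $P_\nu$ and sum over $\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
By Assumption~\ref{ass:design}, Lebesgue measure on the unit ball has a density $g\le1/\kappa$ with respect to the law of $X$. For the feasible weights $g(X_j)$, the quantity \eqref{eq:balance} is the supremum of a centered empirical process indexed by the functions $gw_\nu\ind_H$. For each $\nu$ these form a uniformly bounded VC-subgraph class. The supremum therefore has expectation at most $Cn^{-1/2}$ \citep[Theorems 2.6.7 and 2.14.1]{vdvw1996}. By the bounded-differences inequality it is at most $C\sqrt\tau$ with probability at least $1-\delta$. The minimizing weights do at least as well.

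Now let $G$ be nondecreasing on $[-2B,2B]$. For $\|x\|\le1$,
\[
G(x^\top v)=G(-2B)+\int_{G(-2B)}^{G(2B)}\ind\{G(x^\top v)>z\}\,dz .
\]
On the unit ball, each of these indicators is the indicator of a half-space, and so is the constant $1$. The error for $G$ is thus at most $D(\gamma)\|G\|_{BV[-2B,2B]}$. The Jordan decomposition gives the general case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slopes}]
The $l$th derivative of $t^{-l}\cos(ty-l\pi/2)$ in $y$ is $\cos(ty)$. Lemma~\ref{lem:balance} and integration by parts show that the mean of $\widehat\mu_\nu$, given the covariates, is within $C\sqrt\tau$ of $\sum_i\xi_ib_i^\nu$. The summands are bounded. By Hoeffding's inequality, with overall probability at least $1-2\delta$, the same bound holds for the $\widehat\mu_\nu$ themselves. The true parameters are feasible in \eqref{eq:slopes}, so
\[
\Big|\sum_k\xi_kQ(b_k)-\sum_k\widehat\xi_kQ(\widehat b_k)\Big|\le C\sqrt\tau\,\|Q\|\qquad\text{whenever }\deg Q\le2m-1 .
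\]
Fix $i$, and let $v$ run through the $m$ fitted slopes and the $m-1$ true slopes other than $b_i$. Choose unit vectors $u_v$ with $u_v^\top(b_i-v)=\|b_i-v\|$. The polynomial $Q(z)=\prod_vu_v^\top(z-v)$ has $\|Q\|\le C$ and vanishes at every $v$. Since $\xi_i\ge\pi_{\min}/2$ and the true slopes are distinct,
\[
\prod_{k=1}^m\|b_i-\widehat b_k\|\le C\sqrt\tau .
\]
Let $\Delta$ be the least distance between true slopes. For small $\tau$, each ball of radius $\Delta/3$ around a true slope contains a fitted slope, and hence exactly one. The other $m-1$ factors in the product are at least $2\Delta/3$. This proves the bound on the slopes.

A translate of a true separator shows that $\Lambda_{r(S)}(S)\le C$, which is below $\tau^{-1/4}$ for small $\tau$. Suppose that $\Lambda_l(S)\le\tau^{-1/4}$ for some $l<r(S)$. The minimizer then satisfies $|P(b_i-b_1)-\ind\{i=1\}|\le C\tau^{1/4}$ for $i\in S$. But $(\ind\{i=1\})_{i\in S}$ lies at a positive distance from the subspace $\{(P(b_i-b_1))_{i\in S}:\deg P\le l\}$. This is a contradiction for small $\tau$, so $\widehat r(S)=r(S)$. The last two claims follow from $\Lambda_{r(S)}(S)\le C$ and the bound on the slopes.
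\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

\subsection{Preliminary bounds}

Put $K=2B+T+1$. For a fixed real $z$, the function $\omega(u)\br u^z$ is nondecreasing in $|u|$ if $a+z\ge0$, and is eventually decreasing otherwise. Hence, for $L\ge1$,
\begin{align}
\sup_{|u|\le3L}\omega(u)\br u^z&\le C\{1+\omega(L)L^z\},\label{eq:sup}\\
\int_{|e|>L/2}\omega f_i&\le C\omega(L)L^{-p_i}\qquad\text{if }p_i>a.\label{eq:tail}
\end{align}
Treating the jumps and the absolutely continuous part of $\psi$ separately gives, for $|\theta|,|\theta'|\le K$ and any function $g$,
\begin{equation}\label{eq:lip}
\int|\psi(e-\theta)-\psi(e-\theta')|\,|g(e)|\,de\le C|\theta-\theta'|\Big(\|g\|_\infty+\int\omega|g|\Big).
\end{equation}
By \eqref{eq:trunc} and Assumption~\ref{ass:score}, both $\Psi_{l,L}$ and its almost-everywhere derivative are bounded by $C\omega(u)\br u^l\ind\{|u|\le2L\}$. Jumps occur only for $l=0$, in a fixed bounded set, and they have bounded total size. Therefore, for $L\ge2K$,
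\begin{equation}\label{eq:env}
\|\Psi_{l,L}\|_{BV[e-K,e+K]}\le CU_{l,L}(e),\qquad U_{l,L}(e):=\omega(e)\br e^l\ind\{|e|\le3L\}.
\end{equation}

Let $\mathcal G$ be the $\sigma$-field generated by the first sample and the covariates of the second. Let $\mathcal E\in\mathcal G$ be the intersection of the event in Lemma~\ref{lem:slopes} with the event in Lemma~\ref{lem:balance} for the second sample. Then $\Pp(\mathcal E)\ge1-3\delta$. We work on $\mathcal E$, conditionally on $\mathcal G$.

Fix $\theta\in I$. Put $v_i=b_i-\widehat b_1$ and
\[
J_i(L)=\pi_i\iint w(x)\psi_L(x^\top v_i+e-\theta)f_i(e)\,dx\,de,\qquad
\sigma_l(L)=\sqrt\tau\,\{1+\omega(L)L^{l-p_0/2}\}.
\]
If $p_i>a$, define $J_i(\infty)$ in the same way with $\psi$ in place of $\psi_L$. Since $|\psi_L(u)-\psi(u)|\le C\omega(u)\ind\{|u|>L\}$, and by \eqref{eq:lip}, for $L\ge2K$ we have
\begin{equation}\label{eq:bias}
|J_i(L)-J_i(\infty)|\le C\int_{|e|>L/2}\omega f_i,\qquad |J_1(\infty)-\Phi(\theta)|\le C\sqrt\tau .
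\end{equation}

\begin{lemma}\label{lem:block}
Let $P$ and $L$ be $\mathcal G$-measurable, with $\deg P\le l\le m-1$, $\|P\|\le C$ and $2K\le L\le\tau^{-1/p_0}$. Then $\sqrt\tau\,|J_i(L)|\le C\sigma_l(L)$ for all $i$. For every $k\ge1$, with conditional probability at least $1-2\delta^k$,
\[
\Big|\widehat\Phi_{P,L}(\theta)-\sum_iP(v_i)J_i(L)\Big|\le Ck\,\sigma_l(L).
\]
\end{lemma}

\begin{proof}
Put $V=\tau^{-1/2}\sigma_l(L)$. From $\E\br\varepsilon^{p_0}\le C$, the bound \eqref{eq:sup} and $L^{p_0/2}\le\tau^{-1/2}$, we get
\[
\E\,U_{l,L}(\varepsilon)^2\le CV^2,\qquad \|U_{l,L}\|_\infty\le C\{1+\omega(L)L^l\}\le C\tau^{-1/2}V .
\]
By \eqref{eq:env}, $|J_i(L)|\le C\,\E\,U_{l,L}(\varepsilon)\le CV$, which is the first claim.

The summands in \eqref{eq:stat} are conditionally independent. The $j$th vanishes unless $\|X_j\|\le1$, so by \eqref{eq:env} it is bounded by $CU_{l,L}(\varepsilon_j)$. By Bernstein's inequality, with probability at least $1-2\delta^k$ the average differs from its conditional mean by at most
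\[
C(\sqrt{k\tau}\,V+k\tau\cdot\tau^{-1/2}V)\le Ck\,\sigma_l(L).
\]
The conditional mean is
\[
\sum_i\pi_i\int\sum_\nu P_\nu\Big\{\frac1n\sum_j\gamma_jw_\nu(X_j)\Psi_{|\nu|,L}(X_j^\top v_i+e-\theta)\Big\}f_i(e)\,de .
\]
By Lemma~\ref{lem:balance} and \eqref{eq:env}, replacing each average in braces by the corresponding integral costs at most $C\sqrt\tau\,\E\,U_{l,L}(\varepsilon)\le C\sigma_l(L)$ in total. By Lemma~\ref{lem:identity}, the result is $\sum_iP(v_i)J_i(L)$.
\end{proof}

\subsection{Estimation of \texorpdfstring{$\Phi$}{Phi}}

List $\mathcal Q$ as $p_1=q_1<\dots<q_N$. For $q=q_h$, abbreviate $S_q$, $r_q$, $L_q$ and $\widehat P_{S_q}$ by $S_h$, $r_h$, $L_h$ and $P_h$. The degrees $r_h$ are nondecreasing, the levels $L_h$ are decreasing, and $S_N=\{1,\dots,m\}$. On $\mathcal E$ the degrees are estimated correctly, so the levels can be computed from the data. Define
\[
\widehat\Phi=\widehat\Phi_{P_N,L_N}+\sum_{h=1}^{N-1}\big(\widehat\Phi_{P_h,L_h}-\widehat\Phi_{P_h,L_{h+1}}\big).
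\]
Thus farther out in the tail we separate the target only from the heavier components, which permits a lower degree.

For small $\tau$ we have $2K\le L_h\le\tau^{-1/p_0}$. Since $\sqrt\tau=L_h^{-q_h+p_0/2-r_h}$,
\[
\sigma_{r_h}(L_h)=\sqrt\tau+\omega(L_h)L_h^{-q_h}\le\rho,\qquad\sigma_{r_h}(L_{h+1})\le\sigma_{r_{h+1}}(L_{h+1})\le\rho .
\]
Apply Lemma~\ref{lem:block} to the $2N-1$ terms. With conditional probability at least $1-4m\delta^k$, the value $\widehat\Phi(\theta)$ is within $Ck\rho$ of
\[
\sum_{h=1}^N\sum_{i=1}^mP_h(v_i)\{J_i(L_h)-J_i(L_{h+1})\},\qquad J_i(L_{N+1}):=0 .
\]
For $i\in S_h$, replace $P_h(v_i)$ by $\ind\{i=1\}$. This costs at most $C\rho$, by Lemma~\ref{lem:slopes} and the first claim of Lemma~\ref{lem:block}. For $i\notin S_h$ we have $h<N$ and $p_i\ge q_{h+1}>a$. By \eqref{eq:bias} and \eqref{eq:tail}, such a term is at most $C\omega(L_{h+1})L_{h+1}^{-q_{h+1}}\le C\rho$ in absolute value.

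The remaining terms telescope to $J_1(L_1)$, which is within $C\rho$ of $\Phi(\theta)$ by the same two bounds. Hence there is a constant $C_1$ such that, on $\mathcal E$,
\begin{equation}\label{eq:pointwise}
\Pp\big(|\widehat\Phi(\theta)-\Phi(\theta)|>C_1k\rho\mid\mathcal G\big)\le4m\delta^k\qquad\text{for all }\theta\in I,\ k\ge1 .
\end{equation}
Taking $\theta=0$ and $k=1$ gives the bound for $\Phi(0)$.

\subsection{Estimation of the intercept}\label{app:root}

Let $W$ be the set of $\theta\in I$ at which $\ind\{\widehat\Phi(\theta)>0\}\ne\ind\{\theta<\theta_1\}$. By \eqref{eq:root}, $|\widehat\theta_1-\theta_1|\le\Leb(W)$. Put $z=2C_1\rho/\lambda$. If $|\theta-\theta_1|\ge kz$, then $|\Phi(\theta)|\ge2C_1k\rho$ by \eqref{eq:margin}. By \eqref{eq:pointwise}, such a $\theta$ belongs to $W$ with conditional probability at most $4m\delta^k$. Fubini's theorem gives
\[
\E\big[\Leb(W\setminus[\theta_1-z,\theta_1+z])\mid\mathcal G\big]\le\sum_{k\ge1}8mz\delta^k\le9mz\delta .
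\]
By Markov's inequality, $|\widehat\theta_1-\theta_1|\le3z$ with conditional probability at least $1-9m\delta$.

In both problems the failure probability is at most $(9m+3)\delta$. Running the estimator at level $\delta/(9m+3)$ changes $\tau$ and $\rho$ by bounded factors. This proves Theorem~\ref{thm:main}(i). \qed

\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

Put $L_*=\tau^{-1/(p+2r)}$, so that $\rho=\sqrt\tau+\omega(L_*)L_*^{-p}$. On $\mathcal E$ we have $\widehat r=r\ge1$. Let $\bar F(L)=\Pp(\|X\|\le1,\ |Y|>L)$. Since $X$ and $\varepsilon$ are independent, for $L\ge K$,
\[
c\,\Pp(|\varepsilon|>2L)\le\bar F(L)\le CL^{-p}.
\]
The count in the truncation step is binomial with mean $n\bar F(L)$, and it is compared with $n\tau L^{2r}$.

If $\bar F(L)\ge8\tau L^{2r}$, Chernoff's bound shows that the count is at most $n\tau L^{2r}$ with probability at most $\exp\{-n\bar F(L)/8\}\le\delta^{L^{2r}}$. These probabilities sum to at most $2\delta$ over the powers of two $L\ge K$. Next, there is a power of two $L\in[K,CL_*]$ with $\bar F(L)\le\exp(-2)\tau L^{2r}$. At this level the count exceeds $n\tau L^{2r}$ with probability at most $\exp(-n\tau L^{2r})\le\delta$. So, after removing from $\mathcal E$ a $\mathcal G$-measurable event of probability at most $3\delta$,
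\[
\widehat L\le CL_*,\qquad\int_{|e|>2\widehat L}f_1\le C\tau\widehat L^{2r}.
\]

For small $\tau$, the first inequality gives $4\widehat L\le\tau^{-1/p}$. With \eqref{eq:sup} it also gives $\sigma_r(4\widehat L)\le C\sigma_r(L_*)=C\rho$. To bound the truncation bias, split the integral at $L_*$ and use \eqref{eq:sup} and \eqref{eq:tail}:
\begin{align*}
\int_{|e|>2\widehat L}\omega f_1
&\le C\tau\widehat L^{2r}\sup_{2\widehat L<u\le L_*}\omega(u)+C\omega(L_*)L_*^{-p}\\
&\le C\tau\{1+\omega(L_*)L_*^{2r}\}+C\rho\ \le\ C\rho .
\end{align*}
Here an empty supremum is zero, and the last step uses $\tau L_*^{2r}=L_*^{-p}$.

Lemmas~\ref{lem:slopes} and~\ref{lem:block}, together with \eqref{eq:bias}, now give \eqref{eq:pointwise} for $\widehat\Phi=\widehat\Phi_{\widehat P,4\widehat L}$. This proves the claim for $\Phi(0)$. The argument of Appendix~\ref{app:root} uses only \eqref{eq:margin} and \eqref{eq:pointwise}, so it proves the claim for the intercept. \qed

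\section{Proofs of Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:student}}\label{app:lower}

\subsection{Reduction to two hypotheses}

Represent a model by $g=(g_i)_{i\le m}$ with $g_i=\pi_if_i$, and let $g^\circ$ be the interior point. Define
\[
\|g\|_*=\sum_i\Big(\|g_i\|_\infty+\int\br e^{p_i}|g_i(e)|\,de\Big).
\]
There is $\eta_0>0$ such that every nonnegative $g$ of total mass one with $\|g-g^\circ\|_*\le\eta_0$ belongs to the class. For $\mathcal F$ this follows from the slack in Assumption~\ref{ass:interior}. For $\mathcal F_\psi$, use \eqref{eq:lip} and $\omega(e)\le C\br e^{p_1}$. They show that $\Phi_g-\Phi_{g^\circ}$ has supremum norm and Lipschitz constant at most $C\eta_0$ on $I$. For small $\eta_0$ this preserves both \eqref{eq:margin} and the sign change on $I$.

By \eqref{eq:lip}, every $\Phi_g$ in the class is $C$-Lipschitz on $I$. Hence any two members $g,\tilde g$ satisfy
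\begin{equation}\label{eq:gap}
|\vartheta(\tilde g)-\vartheta(g)|\ge c\,|\Phi_{\tilde g}(\theta)-\Phi_g(\theta)|,
\end{equation}
where $\theta=0$ in the first problem and $\theta=\theta_1(g)$ in the second.

Suppose that the laws of $(X,Y)$ under $\tilde g$ and $g$ have $\chi^2$-divergence at most $\tau/2$. The two samples then have Kullback--Leibler divergence $\mathrm{KL}\le\frac12\log(1/\delta)$. By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ \citep[Lemma 2.6]{tsybakov2009}. One of them is therefore at least $\sqrt\delta/4>\delta$. Consequently, under $g$ or $\tilde g$, any estimator has error at least $\frac12|\vartheta(\tilde g)-\vartheta(g)|$ with probability greater than $\delta$. It remains to construct such a pair for each term of \eqref{eq:rho}.

\subsection{The parametric term}

Take $g=g^\circ$ and $\tilde g_1=g_1^\circ(1+\epsilon\sqrt\tau\sign\psi)$. Restore total mass one by rescaling $g_2^\circ$, and leave the other components unchanged. For a small fixed $\epsilon>0$, $\tilde g$ belongs to the class. The $\chi^2$-divergence between the laws of $(Z,\varepsilon)$ is at most $C\epsilon^2\tau\le\tau/2$, and it bounds that between the laws of $(X,Y)$. Finally,
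\[
\Phi_{\tilde g}(0)-\Phi_g(0)=\epsilon\sqrt\tau\int|\psi|g_1^\circ\ge c\sqrt\tau,
\]
because $g_1^\circ>0$ and $\psi$ is not almost everywhere zero. By \eqref{eq:gap}, $\mathcal R(n,\delta)\ge c\sqrt\tau$.

\subsection{The tail terms}

Fix $q\in\mathcal Q$, and write $S=S_q$ and $L=L_q$. The vector $(\ind\{i=1\})_{i\in S}$ is not in the subspace $\{(P(b_i))_{i\in S}:\deg P<r_q\}$. So there are numbers $(c_i)_{i\in S}$ with
\begin{equation}\label{eq:annihilate}
c_1=1,\qquad\sum_{i\in S}c_iP(b_i)=0\quad\text{whenever }\deg P<r_q .
\end{equation}
Set $c_i=0$ for $i\notin S$. With $\zeta=\eta\sum_iL^{-p_i}$, define
\[
g_i(e)=(1-\zeta)g_i^\circ(e)+\frac{\eta}{6}L^{-p_i-1}\ind\{|e|\le3L\},\qquad
\tilde g_i(e)=g_i(e)+\epsilon\,c_iL^{-q-1}\phi(e/L).
\]
If $r_q\ge1$, then $\sum_ic_i=0$, so $\tilde g$ has total mass one. If $r_q=0$, then $S=\{1\}$, and we also subtract $\epsilon L^{-q}(\int\phi)f_2^\circ$ from $\tilde g_2$.

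For $i\in S$ we have $L^{-q}\le L^{-p_i}$. It follows that $\|g-g^\circ\|_*\le C\eta$ and $\|\tilde g-g\|_*\le C\epsilon$, and that $\tilde g\ge0$ when $\epsilon/\eta$ is small. Fix a small $\eta$, and allow the constants below to depend on it. For all small $\epsilon$, both models belong to the class. By \eqref{eq:gap} and Assumption~\ref{ass:score}(c),
\begin{equation}\label{eq:separation}
|\vartheta(\tilde g)-\vartheta(g)|\ge c\,\epsilon L^{-q}\inf_{\theta\in I}\Big|\int\psi(Lu-\theta)\phi(u)\,du\Big|\ge c\,\epsilon\,\omega(L)L^{-q}.
\end{equation}

Let $\chi^2_x$ be the divergence between the two laws of $Y$ given $X=x$. Revealing $Z$ can only increase it, so
\begin{equation}\label{eq:crude}
\chi_x^2\le\sum_i\int\frac{(\tilde g_i-g_i)^2}{g_i}\le C\epsilon^2L^{-q}\qquad\text{for all }x .
\end{equation}
If $r_q=0$, then $q=p_0$ and $L^{-q}=\tau$, so this bound suffices.

Suppose now that $r_q\ge1$ and $B\|x\|\le L$. The difference between the two conditional densities at $y$ is
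\[
\epsilon L^{-q-1}\sum_{i\in S}c_i\,\phi\Big(\frac{y-x^\top b_i}{L}\Big).
\]
It vanishes for $|y|>2L$. Expand $\phi$ around $y/L$. The term of order $l<r_q$ contains the factor $\sum_ic_i(x^\top b_i)^l$, which is zero by \eqref{eq:annihilate}. The difference is therefore at most $C\epsilon L^{-q-1-r_q}\|x\|^{r_q}$ in absolute value. For $|y|\le2L$, a component with $p_i=p_0$ contributes at least $\eta L^{-p_0-1}/6$ to the conditional density under $g$. Hence
\[
\chi_x^2\le C\epsilon^2L^{-(2q-p_0+2r_q)}\|x\|^{2r_q}=C\epsilon^2\tau\|x\|^{2r_q}.
\]
If instead $B\|x\|>L$, then \eqref{eq:crude} gives
\[
\chi_x^2\le C\epsilon^2L^{-q}(B\|x\|/L)^{2r_q+q-p_0}\le C\epsilon^2\tau\|x\|^{2r_q+q-p_0}.
\]
By the moment condition on $X$, the divergence between the laws of $(X,Y)$ is $\E\chi_X^2\le C\epsilon^2\tau$. This is at most $\tau/2$ for a small fixed $\epsilon$. With \eqref{eq:separation} we obtain $\mathcal R(n,\delta)\ge c\,\omega(L_q)L_q^{-q}$ for every $q\in\mathcal Q$, which proves Theorem~\ref{thm:main}(ii). \qed

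\subsection{Proof of Proposition~\ref{prop:student}}

Take $S=\{1,\dots,m\}$ and $L=\tau^{-1/(q+2r)}$, and choose $c_i$ as in \eqref{eq:annihilate} with $r$ in place of $r_q$. Let $g=g^\circ$ and $\tilde g_i=g_i^\circ+\epsilon c_iL^{-q-1}\phi(\cdot/L)$. The hypothesis gives $g_i^\circ\ge cL^{-q-1}$ on $[-3L,3L]$, so $|\tilde g_i/g_i^\circ-1|\le1/2$ for small $\epsilon$. Since $f_i^\circ$ has a finite moment of order $p_i$, we have $q>p_i$. Thus $\|\tilde g-g^\circ\|_*\le C\epsilon$, and $\tilde g$ belongs to the class.

The divergence bounds above used only the lower bounds for $g_i$ on $[-3L,3L]$. These now hold with $p_0$ and every $p_i$ replaced by $q$. They give $\E\chi_X^2\le C\epsilon^2\tau\,\E\|X\|^{2r}\le\tau/2$ for small $\epsilon$. The separation \eqref{eq:separation} is unchanged, and the reduction to two hypotheses completes the proof. \qed

\end{document}
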